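\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\def\REF#1{\par\hangindent\parindent\indent\llap{#1\enspace}\ignorespaces}

\title{Termination of Successive Difference Substitution Is Decidable\\
for Geometric Weights of Rational Ratio at Least $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the successive difference substitution algorithm KSDS with weights
$1,Q^{-1},\ldots,Q^{1-n}$, where $Q\geq 3/2$ is rational. We prove that on an
integral form of degree $d$ and height $H$ it either stops within
$(2d)^{\kappa}\log_2(2H)$ rounds or never stops, where $\kappa$ depends only on
$n$ and $Q$. Nothing is assumed about the zeros of the form. For these weights,
positive termination is therefore decidable in every degree and every number of
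variables. We also extend the majorization order from monomials to blocks of
variables. This gives an explicit necessary and sufficient condition for positive
termination on rational forms, valid for almost all weights whose consecutive
ratios are at least $3/2$.
\end{abstract}

\section{Introduction}

The successive difference substitution algorithm (SDS) of L.~Yang [1] proves an
inequality $f\geq0$ on the nonnegative orthant by sorting the variables, replacing
them by their differences, and repeating until no negative coefficient is left.
Its general version KSDS, studied by Xu and Yao [4], uses the matrix
$$
K_n=\begin{pmatrix}
q_1&q_2&\cdots&q_n\\
&q_2&\cdots&q_n\\
&&\ddots&\vdots\\
0&&&q_n
\end{pmatrix}
$$
with positive weights $q_j$. The weights $q_j=1$ give Yang's matrix $A_n$. The
weights $q_j=1/j$ give the matrix $G_n$ of Yao's algorithm NEWTSDS [3].

Both classical algorithms stop on every form that takes a negative value ([2], [3]),
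and NEWTSDS stops on every positive definite form ([3], [5]). Hou and Shao [6]
bounded the number of rounds of NEWTSDS in these two cases.

A sharp inequality has zeros, however, and then these results do not tell whether
a proof will ever appear. Xu and Yao [4] showed that for it to appear, every negative
monomial must be majorized by a positive one, and they asked for a necessary and
sufficient condition. Sloth [7] later found an obstruction of the same kind for
arbitrary triangulations.

We settle the termination problem for an explicit family of weights. Call the
weights \emph{steep} if all the ratios $r_j=q_j/q_{j+1}$ are at least $3/2$. Call them
\emph{admissible} if, moreover, the $r_j$ are rational and their numerators, in
lowest terms, all have the same prime divisors. The geometric weights $q_j=Q^{1-j}$
are admissible for every rational $Q\geq3/2$, the simplest case being
$1,\frac12,\frac14,\ldots$. Admissible weights are dense among the steep ones.

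\head{Main result.} Let the weights be admissible. There is a constant $\kappa$,
computable from the weights, with the following property. If KSDS stops on a form of
degree $d\geq1$ with integer coefficients of absolute value at most $H$, then it stops
within $(2d)^{\kappa}\log_2(2H)$ rounds. In particular, positive termination is decidable.

\medskip
This is Theorem 2 below. Its order in $H$ is optimal. In Theorem 3 we give a
majorization condition on the $n!$ forms produced by one round of Yang's SDS. For a
rational input, it is sufficient for positive termination for all steep weights, and
necessary for almost all of them. The main result does not cover $A_n$, or $G_n$ with
$n\geq3$.

The proof rests on a rigidity property. A $p$-adic congruence forces the zeros of a
provable form to lie in subspaces given by equations $x_i=x_j$ and $x_k=0$, apart from
finitely many rays which the algorithm reaches quickly. We apply this to the leading
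parts of the form in the majorization order. Testing such parts is modelled on [4] and
on the work of Handelman [8] and of Castle, Powers and Reznick [9] on P\'olya's theorem
with zeros. The use of shrinking simplices and of lower bounds for a minimum follows
[5] and [6].

Section 2 recalls KSDS and proves the rigidity property. Section 3 introduces the
majorization order on blocks and proves the main result. Section 4 lists some open
questions.

\section{The algorithm KSDS and its vertices}

Write $[j]=\{1,\ldots,j\}$. For $x\in\R^n$, let $|x|=\sum|x_i|$ and
$\supp x=\{i:x_i\neq0\}$. We call $x$ \emph{positive} if all $x_i>0$. The height $H(f)$
of a form is the largest absolute value of a coefficient. As in [4], PSD and PD denote
the sets of forms that are nonnegative, respectively positive, on $\R^n_+\setminus\{0\}$.
Inputs are nonzero forms of degree $d\geq1$.

\head{Definition 2.1.} A form $f$ is \emph{trivially positive} if it has no negative
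coefficient, and \emph{trivially negative} if $f(1,\ldots,1)<0$.

\medskip
For $\sigma\in S_n$ define $P_\sigma$ by $P_\sigma e_j=e_{\sigma(j)}$, and put
$B_\sigma=P_\sigma K_n$. Thus
\begin{equation}
B_\sigma e_j=q_j\,(e_{\sigma(1)}+\cdots+e_{\sigma(j)}).
\end{equation}
For a word $w=\sigma_1\cdots\sigma_m$ of length $|w|=m$, put
$B_w=B_{\sigma_1}\cdots B_{\sigma_m}$ and $f_w(X)=f(B_wX)$.

\head{Definition 2.2.} KSDS \emph{terminates positively} on $f$ within $m$ rounds if
every $f_w$ with $|w|=m$ is trivially positive. It \emph{terminates negatively} within
$m$ rounds if some $f_w$ with $1\leq|w|\leq m$ is trivially negative.

\medskip
The algorithm in [4] discards trivially positive forms as it goes. This changes nothing,
since they stay trivially positive under further substitutions. Positive termination
passes from $f$ to every $f_w$. It is unaffected by permuting the variables of $f$, or by
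multiplying all the weights by one positive number.

\head{Definition 2.3.} The weights are \emph{valued} if the field
$\mathbb F=\mathbb Q(r_1,\ldots,r_{n-1})$ has a non-archimedean valuation $\nu$ with
$\nu(r_j)>0$ for all $j$. We then write $a\equiv b$ for $\nu(a-b)>0$.

\medskip
Admissible weights are valued, by any prime dividing the numerators. Weights with
algebraically independent ratios are valued, by the order of vanishing of a rational
function at the origin. A consecutive part $(q_i,\ldots,q_j)$ of the weights is called a
\emph{window}. Every window defines an algorithm KSDS of its own, and it inherits each of
the properties steep, admissible and valued.

For steep weights, the inequality $t(2/3)^t\leq8/9$ for integers $t\geq1$ gives
\begin{equation}
(j-i)\,q_j\leq\tfrac89\,q_i\qquad(i<j).
\end{equation}
Put $R=\max(9,q_1/q_n)$ and $\theta=1-1/(nR)$. Then $8/9\leq\theta<1$.

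\head{Lemma 2.1.} Let the weights be steep. Any two columns $u,v$ of $B_w$ satisfy
$\bigl|u/|u|-v/|v|\bigr|\leq2\theta^{|w|}$. The same bound holds for every window.

\begin{proof}
We use induction on $|w|$, proving also that $|u|\leq R|v|$. The empty word is clear. Let
$v_1,\ldots,v_n$ be the columns of $B_w$. Those of $B_wB_\sigma$ are
$v'_j=q_j(v_{\sigma(1)}+\cdots+v_{\sigma(j)})$. For $i<j$ we have
$|v'_i|/|v'_j|\leq q_i/q_j\leq R$, and by (2),
$$|v'_j|/|v'_i|\leq(q_j/q_i)\bigl(1+(j-i)R\bigr)\leq1+\tfrac89R\leq R.$$
Each $v'_j/|v'_j|$ is a convex combination of the points $v_i/|v_i|$, in which the point
with $i=\sigma(1)$ has coefficient at least $1/(nR)$. So the diameter is multiplied by at
most $\theta$. Passing to a window does not increase $n$ or $R$.
\end{proof}

For $x\in\R^n_+$, let $x_{[1]}\geq\cdots\geq x_{[n]}$ be its sorted coordinates and let
$x_{[n+1]}=0$. Define $Tx\in\R^n_+$ by
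$$(Tx)_j=(x_{[j]}-x_{[j+1]})/q_j.$$
By (1), $T(B_\sigma y)=y$ for all $y\in\R^n_+$, and $x=B_\sigma Tx$ whenever $\sigma$ sorts
$x$. Hence for every $m$ we can write $x=B_wy$ with $|w|=m$ and $y\in\R^n_+$, and
necessarily $y=T^mx$.

\head{Lemma 2.2.} In this representation, the columns $B_we_j$ with $j\in\supp T^mx$ do
not depend on the choice of $w$.

\begin{proof}
If $m=1$ and $(Tx)_j>0$, then $\sigma([j])$ is the uniquely determined set of positions of
the $j$ largest coordinates of $x$, and (1) applies. In general write $w=\sigma u$, so that
$Tx=B_uy$. By induction $B_ue_j$ does not depend on the choice. Its support lies in
$\supp Tx$, so the case $m=1$ shows that $B_\sigma B_ue_j$ does not either.
\end{proof}

\head{Definition 2.4.} Let $C_m(x)$ be the cone generated by these columns. Let $s_m(x)$ be
its dimension, which is the size of $\supp T^mx$. We call $x$ a \emph{vertex} if $s_m(x)=1$
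for some $m$. For a subspace $L$ put $L_+=L\cap\R^n_+$. We call $L$ \emph{resolved} if, for
some $m$, we have $C_m(x)\subseteq L$ for all $x\in L_+$. A \emph{flat} is a subspace spanned
by the indicator vectors of pairwise disjoint subsets of $[n]$.

\medskip
The point $x$ lies in the relative interior of $C_m(x)$. Directly from the definition,
$$C_{m+1}(x)\subseteq C_m(x),\qquad C_{m+1}(B_\sigma y)=B_\sigma C_m(y),\qquad
C_m(x')\subseteq C_m(x)\ \text{ for }x'\in C_m(x).$$
So $s_m(x)$ does not increase with $m$. Finite intersections of resolved subspaces are resolved,
and $B_\sigma^{-1}L$ is resolved if $L$ is. Every extreme vector of $L_+$ is a vertex when $L$
is resolved. Finally, $C_1(x)$ is generated by the indicator vectors of the sets
$\{i:x_i\geq t\}$ with $t>0$. Hence the hyperplanes $x_i=0$ and $x_i=x_j$ are resolved.

\head{Lemma 2.3.} Let $x$ be a vertex.
\begin{enumerate}
\item If the weights are valued, then $x_i/x_j\in\mathbb F$ and $x_i/x_j\equiv1$ for all
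$i,j\in\supp x$.
\item If the weights are admissible and the $x_i$ are integers not exceeding $N$, then
$s_m(x)=1$ for all $m\geq2\log_{3/2}N+2$.
\end{enumerate}

\begin{proof}
Let $k$ be the size of $\supp x$, and put $y=\widetilde Tx:=q_kTx$. Then $y$ is a vertex, and
\begin{equation}
y_j=\frac{x_{[j]}-x_{[j+1]}}{r_j\cdots r_{k-1}}\quad(j<k),\qquad y_k=x_{[k]}>0,\qquad
y_j=0\quad(j>k).
\end{equation}

1. Use induction on the least $m$ with $s_m(x)=1$. The case $m=0$ is trivial. Otherwise the
claim holds for $y$, and for $i\leq k$ we get
$$x_{[i]}/x_{[k]}=1+\sum_{i\leq j<k}r_j\cdots r_{k-1}\,y_j/y_k\equiv1.$$

2. We first show that $y$ is an integer vector. If a prime $p$ does not divide the numerators
of the $r_j$, then $y$ is $p$-integral by (3). If $p$ divides them, then by part 1 every
nonzero $y_j$ has the same $p$-adic valuation as the integer $y_k$.

By (3), $y_k\leq N$ and all other $y_j$ are at most $2N/3$. If $y$ has at least two nonzero
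coordinates, the least of them is at most $2N/3$. Then (3), applied to $y$, bounds all
coordinates of $\widetilde Ty$ by $2N/3$. Iterating, $s_{2l}(x)\geq2$ implies
$1\leq(2/3)^lN$, which gives the claim.
\end{proof}

\head{Lemma 2.4.} Let the weights be valued. If $L$ is resolved, is spanned by $L_+$, and has
dimension at least $2$, then $L$ is a flat.

\begin{proof}
First let $\dim L=2$. Then $L_+$ has two extreme vectors $u,v$, and they are vertices. Let
$U,V$ be their supports. Neither contains the other, since $U\subseteq V$ would give
$v-\varepsilon u\in L_+$ for small $\varepsilon>0$. Choose $i\in U\setminus V$ and
$j\in V\setminus U$, and scale so that $u_i=v_j=1$. The resolved subspace $L\cap\{x_i=x_j\}$
is spanned by $u+v$. So $u+v$ is a vertex, with $i$-th coordinate $1$. For $k\in U\cap V$,
Lemma 2.3 would give $u_k\equiv1$, $v_k\equiv1$ and $u_k+v_k\equiv1$, which is impossible.
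Hence $U\cap V=\emptyset$.

Suppose that $u$ is not constant on $U$. Rescale $v$ so that its largest coordinate equals the
least nonzero coordinate of $u$. Let $\sigma$ list $U$ in decreasing order of $u$, then $V$ in
decreasing order of $v$, then the remaining indices. The cone $L\cap B_\sigma\R^n_+$ is
generated by $u$ and $u+v$. So $(B_\sigma^{-1}L)_+$ has the extreme vectors $Tu$ and $T(u+v)$.
An index $l$ with $u_{[l]}>u_{[l+1]}>0$ lies in both of their supports. This contradicts the
first paragraph, applied to $B_\sigma^{-1}L$. So $u$, and likewise $v$, is a multiple of an
indicator vector.

Now let $\dim L\geq2$. Each two-dimensional face of $L_+$ is cut out by coordinate hyperplanes,
so its span is resolved and the above applies to it. Let $u$ be an extreme vector of $L_+$, with
support $U$. The two-dimensional faces containing $u$ span $L$. Hence every vector of $L$ is
constant on $U$. A vector on another extreme ray must then vanish on $U$, since its support
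cannot contain $U$. So $L$ is a flat.
\end{proof}

\head{Theorem 1.} Let the weights be valued, and let KSDS terminate positively within $m$ rounds
on a nonzero real form $\phi$. Then every zero $z\in\R^n_+\setminus\{0\}$ of $\phi$ satisfies
$s_m(z)=1$ or lies in a flat on which $\phi$ vanishes. In particular, $s_m(z)=1$ if $z$ is
positive and has distinct coordinates.

\begin{proof}
Let $x=B_wT^mx$ be a zero of $\phi$ in $\R^n_+$. The trivially positive form $\phi_w$ vanishes at
$T^mx$, so none of its monomials involves only variables from $\supp T^mx$. Hence $\phi$ vanishes
on the span of $C_m(x)$. These spans form a finite family $\mathcal L$. Let $L$ be a maximal
member of $\mathcal L$ containing $C_m(z)$. It is spanned by $L_+$.

Remove from $L_+$ all members of $\mathcal L$ that do not contain $L$. A dense subset of $L_+$
remains. For $x$ in this subset, the span of $C_m(x)$ contains $L$, and so equals $L$. These
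finitely many closed cones $C_m(x)\subseteq L$ therefore cover $L_+$. It follows that
$C_m(x')\subseteq L$ for every $x'\in L_+$, that is, $L$ is resolved.

If $\dim L=1$, then $s_m(z)=1$. Otherwise $L$ is a flat by Lemma 2.4. The only flat containing a
positive point with distinct coordinates is $\R^n$, and $\phi\neq0$.
\end{proof}

\section{Majorization order on blocks and the main result}

\head{Definition 3.1.} For $\gamma,\delta\in\mathbb N^k$ with $|\gamma|=|\delta|$, we say that
$\gamma$ \emph{majorizes} $\delta$ if
$\gamma_1+\cdots+\gamma_a\geq\delta_1+\cdots+\delta_a$ for all $a$.

\medskip
Let $(I_1,\ldots,I_k)$ be an ordered partition of $[n]$ into \emph{blocks}. Write $x^{(a)}$ for
the part of $x$ in $I_a$, padded with zeros when convenient. A form $g$ is a sum of
\emph{components} $g^\gamma$, where $g^\gamma$ is homogeneous of degree $\gamma_a$ in $X^{(a)}$
for each $a$. We say that $\gamma$ \emph{occurs} in $g$ if $g^\gamma\neq0$.

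\head{Definition 3.2.} A degree $\gamma$ and its component $g^\gamma$ are \emph{leading} if
$\gamma$ occurs in $g$ and is majorized by no other degree that occurs. The form $g$ is
\emph{regular} if, for every ordered partition, every leading component is positive at all
positive points.

\medskip
When all blocks are singletons, this requirement is the condition of [4]. A form in PD is regular,
because its only leading component is its restriction to the first block. The next lemma extends
Theorem 1 of [4].

\head{Lemma 3.1.} Let $(J_1,\ldots,J_k)$ and $(I_1,\ldots,I_k)$ be ordered partitions of $[n]$,
where some $J_a$ may be empty. Let the matrix $M$ vanish on $J_a\times I_b$ for $a>b$, and let
$M_a$ be its submatrix on $J_a\times I_a$. Grade $g$ by the $J_a$ and $g(MX)$ by the $I_a$. For
each leading degree $\gamma$ of $g$, the component of $g(MX)$ of degree $\gamma$ is
\begin{equation}
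g^\gamma\bigl(M_1X^{(1)},\ldots,M_kX^{(k)}\bigr).
\end{equation}
If all the forms (4) are nonzero, they are exactly the leading components of $g(MX)$.

\begin{proof}
A variable of $J_a$ is replaced by a combination of variables from blocks $I_b$ with $b\geq a$.
When a monomial is expanded, any choice with $b>a$ strictly lowers its degree in the majorization
order. This gives (4). It also shows that every degree occurring in $g(MX)$ is majorized by a
leading degree of $g$, and the last claim follows.
\end{proof}

\head{Lemma 3.2.} If $g$ is regular and $M$ is invertible with nonnegative entries, then $g(MX)$ is
regular.

\begin{proof}
Given $(I_1,\ldots,I_k)$, let $J_a$ be the set of rows of $M$ for which $I_a$ is the first block
containing a nonzero entry. Then Lemma 3.1 applies, and $M_a$ maps positive vectors to positive
vectors. Deleting the empty $J_a$ does not change the leading components of $g$. So the forms (4)
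are positive at positive points.
\end{proof}

A set $D\subseteq[n-1]$ of \emph{cuts} divides $[n]$ into consecutive blocks $I_1,\ldots,I_k$, which
end at the elements of $D\cup\{n\}$. Each block has its window of weights. A permutation $\sigma$
\emph{keeps} the cut $j$ if $\sigma([j])=[j]$, and \emph{breaks} it otherwise. A word keeps $D$ if all
its letters keep all cuts in $D$.

If $w$ keeps $D$, then $B_w$ is block upper triangular by (1). Its $a$-th diagonal block is the matrix
of a word of length $|w|$ for the $a$-th window, and these $k$ words can be prescribed independently.
By Lemma 3.1, the leading components of $g_w$ for $D$ are obtained from those of $g$ by substituting
the diagonal blocks.

Let $h$ be a leading component. A \emph{slice} of $h$ in $I_a$ is a form in $X^{(a)}$ obtained by giving
nonnegative real values to all other variables. A positive vector in $\R^{I_a}$ is \emph{critical} if it
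is a zero of a nonzero slice. A block with a critical vector has at least two elements.

If $h$ vanishes at a positive point $z$, then some $z^{(a)}$ is critical. Indeed, start from a point of
$\R^n_+$ where $h\neq0$, and replace its blocks by those of $z$ one at a time. At some step the value
becomes zero.

\head{Lemma 3.3.} Let KSDS terminate positively on $g$ within $m$ rounds, and let $h$ be a leading
component of $g$ for $D$. Then $h\in{\rm PSD}$. If the weights are valued, every critical vector $x$ of
$h$ has two equal coordinates, or satisfies $s_m(x)=1$ in the window of its block.

\begin{proof}
Take a slice $\phi$ in $I_a$. For $b\neq a$, write the vector of values given to $X^{(b)}$ as $M_by_b$,
where $y_b\geq0$ and $M_b$ is the matrix of a word of length $m$ for the $b$-th window. Let $M_a$ be the
matrix of any word of length $m$ for the $a$-th window. Then $h(M_1X^{(1)},\ldots,M_kX^{(k)})$ is a
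component of some $g_w$ with $|w|=m$, so it is trivially positive. Setting $X^{(b)}=y_b$ shows that
$\phi(M_aX^{(a)})$ is trivially positive. Thus the algorithm of the $a$-th window terminates positively
on $\phi$ within $m$ rounds. Hence $\phi\in{\rm PSD}$, and Theorem 1 gives the second claim.
\end{proof}

\head{Lemma 3.4.} Let $w_1,\ldots,w_n$ be nonempty words that keep $D$. Suppose that every cut outside $D$
is broken by some letter of each $w_i$. Then all entries of the diagonal blocks of $B_{w_1\cdots w_n}$ are
positive.

\begin{proof}
Let $j\in I_a$ and $c=\max I_a$. Apply the letters to $e_j$ from right to left. If a nonnegative vector
$x$ has $\max\supp x=l$, then $\supp B_\sigma x=\sigma([l])$. So the maximum of the support never decreases,
never exceeds $c$, and increases when $\sigma$ breaks $l$. Each $w_i$ therefore raises it, unless it already
equals $c$. It equals $c$ after $w_n,\ldots,w_2$ have been applied, and after $w_1$ the support is $[c]$.
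\end{proof}

Put $\Delta_D=\{x\in\R^n_+:|x^{(a)}|=1\text{ for all }a\}$.

\head{Lemma 3.5.} Let the weights be steep. Let $g$ have degree $d$ and height $H$, and suppose that all its
leading components for $D$ are at least $\mu>0$ on $\Delta_D$. If a nonempty word $w$ keeps $D$ and
$$\varepsilon:=n\theta^{|w|-1}\leq\min\Bigl\{1,\ \frac{\mu}{d!\,(6d+n^d)H}\Bigr\},$$
then $g_w$ is trivially positive.

\begin{proof}
We first describe the columns of $B_w$. Let $c=\max I_a$, let $\sigma$ keep $D$, and let $x=B_\sigma y$ with
$y\geq0$. By (1) and (2),
$$\sum_{i>c}x_i=\sum_{j>c}(j-c)q_jy_j\leq\tfrac89q_c\sum_{j>c}y_j,\qquad|x^{(a)}|\geq q_c|y^{(a)}|.$$
A column $v$ of $B_\sigma$ satisfies $\sum_{i>c}v_i\leq n|v^{(a)}|$. By induction, every column $v$ of $B_w$
satisfies
\begin{equation}
\sum_{b>a}|v^{(b)}|\leq\varepsilon\,|v^{(a)}|.
\end{equation}
Deleting the rows and columns of $I_1,\ldots,I_{a-1}$ from $B_w$ leaves the matrix of a word for a window.
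By Lemma 2.1 its normalized columns are within $2\varepsilon$ of each other. By (5), each is within
$2\varepsilon$ of the corresponding $v^{(a)}/|v^{(a)}|$. So there is a vector $p_a\geq0$, supported in $I_a$
and with $|p_a|=1$, such that every column $v$ of $B_w$ with $v^{(a)}\neq0$ satisfies
\begin{equation}
\bigl|\,v^{(a)}/|v^{(a)}|-p_a\bigr|\leq6\varepsilon.
\end{equation}

Let $G$ be the symmetric $d$-linear form with $G(x,\ldots,x)=g(x)$. Then
$|G(u_1,\ldots,u_d)|\leq H|u_1|\cdots|u_d|$. Each coefficient of $g_w$ is a positive multiple of
\begin{equation}
G(v_1,\ldots,v_d)=\sum_{\mathbf a\in[k]^d}G\bigl(v_1^{(a_1)},\ldots,v_d^{(a_d)}\bigr)
\end{equation}
for some columns $v_1,\ldots,v_d$ of $B_w$, with repetitions allowed. Say that $\mathbf a$ has \emph{type}
$\gamma$ if each $a$ appears $\gamma_a$ times in it. Put $W(\mathbf a)=\prod_i|v_i^{(a_i)}|$, and let $W$ be
the maximum of $W(\mathbf a)$ over all $\mathbf a$ of leading type. Terms whose type does not occur in $g$
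are zero.

If the type $\gamma$ of $\mathbf a$ is leading, then
$$G(p_{a_1},\ldots,p_{a_d})=\frac{\gamma_1!\cdots\gamma_k!}{d!}\,g^\gamma(p_1+\cdots+p_k)\geq\frac{\mu}{d!}.$$
By (6), the term of $\mathbf a$ in (7) is at least
$(\mu/d!-6d\varepsilon H)W(\mathbf a)\geq n^d\varepsilon H\,W(\mathbf a)$. So the terms of leading type add
up to at least $n^d\varepsilon HW$.

Any other type that occurs is strictly majorized by a leading type. Comparing the two sequences in increasing
order, we find $\mathbf a^*\neq\mathbf a$ of that leading type with $a^*_i\leq a_i$ for all $i$. By (5),
$W(\mathbf a)\leq\varepsilon W(\mathbf a^*)\leq\varepsilon W$. Such a term has absolute value at most
$\varepsilon HW$, and there are at most $n^d$ of them. Hence (7) is nonnegative.
\end{proof}

To count rounds we use effective quantifier elimination [10, Theorem 14.16], in the following form. Consider a
first-order formula over $\R$ with one free variable $t$ and with at most $N$ quantified variables and $N$ polynomials.
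Let the polynomials have integer coefficients, degree at most $d$ and height at most $H$. Then the formula is
equivalent to a Boolean combination of sign conditions on polynomials in $\mathbb Z[t]$ of height at most
$$E=(2H)^{(2d)^{\kappa_0}},$$
where $\kappa_0$ is computable from $N$.

Suppose that the formula defines a finite set. Then each element $t_0\neq0$ of that set is a root of a nonzero one
of these polynomials, since otherwise all the signs would be constant near $t_0$. Therefore $|t_0|\geq1/(1+E)$. If
$t_0$ is rational, its numerator and denominator are at most $E$ in absolute value.

For an integral form put $\ell(g)=\log_2(2H(g))$.

\head{Lemma 3.6.} Let the weights be admissible. There is $\kappa_1$, computable from the weights, such that the
following holds for every integral form $g$ of degree $d$, every $D$, and every word $w$ that keeps $D$ and has
length at least $(2d)^{\kappa_1}\ell(g)$.
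\begin{enumerate}
\item If KSDS terminates positively on $g$, then all leading components of $g_w$ for $D$ are positive at positive
points.
\item If all leading components of $g$ for $D$ are positive on $\Delta_D$, then $g_w$ is trivially positive.
\end{enumerate}

\begin{proof}
1. Let $h$ be a leading component of $g$. Let $V_a$ be the set of its critical vectors in $I_a$ that have distinct
coordinates and last coordinate $1$. By Lemma 3.3 there is an $m$ with $s_m=1$ on $V_a$. So $V_a$ is a finite set of
rational vertices.

We now bound these vertices without reference to $m$. A positive vector $x$ is critical exactly when some
$b\in\R^n_+$ has $h(b)\neq0$, while $h$ vanishes at the point obtained from $b$ by replacing $b^{(a)}$ with $x$. So
the set of $i$-th coordinates of the points of $V_a$ is defined by a formula of the above kind, with $H=H(g)$ and with
$N$ depending only on $n$. Hence every $x\in V_a$ has a positive multiple with integer coordinates at most $E^n$. By
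Lemma 2.3, $s_{|w|}=1$ on $V_a$ if $\kappa_1$ is large enough.

The leading component of $g_w$ that comes from $h$ is $h(M_1X^{(1)},\ldots,M_kX^{(k)})$, where the $M_a$ are the
diagonal blocks of $B_w$. It lies in PSD by Lemma 3.3. Suppose that it vanishes at a positive point $y$, and put
$z^{(a)}=M_ay^{(a)}$. Then $s_{|w|}(z^{(a)})$ is the size of $I_a$, and hence so is $s_1(z^{(a)})$. Thus each $z^{(a)}$
is positive with distinct coordinates. Since $h(z)=0$, some $z^{(a)}$ is critical, and so is proportional to a point of
$V_a$. Then $s_{|w|}(z^{(a)})=1$, although $I_a$ has at least two elements. This is a contradiction.

2. The minimum of a leading component on $\Delta_D$ is also defined by a formula of the above kind. It is positive, so
it is at least $1/(1+E)$. Apply Lemma 3.5 with this value of $\mu$, enlarging $\kappa_1$ if necessary.
\end{proof}

We can now prove the main result.

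\head{Theorem 2.} Let the weights be admissible. There is $\kappa$, computable from the weights, such that for every
integral form $f$ of degree $d\geq1$ exactly one of the following holds.
\begin{enumerate}
\item KSDS terminates positively within $(2d)^\kappa\ell(f)$ rounds.
\item KSDS terminates negatively within $(2d)^\kappa\ell(f)$ rounds.
\item KSDS never stops, and $f\in{\rm PSD}$.
\end{enumerate}
Consequently there is an algorithm which, given admissible weights and a rational form, decides whether KSDS terminates
positively.

\begin{proof}
Suppose first that $f\notin{\rm PSD}$. Let $-\mu<0$ be the minimum of $f$ on the simplex $\{x\in\R^n_+:|x|=1\}$. As
above, $\mu\geq1/(1+E)$. On this simplex, $|f(x)-f(x')|\leq dH(f)|x-x'|$. Choose $w$ of length $m$ such that $B_w\R^n_+$
contains a minimum point. By Lemma 2.1, $f_w(1,\ldots,1)<0$ as soon as $2dH(f)\theta^m<\mu$. So case 2 holds for a
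suitable $\kappa$.

It remains to bound the number of rounds when KSDS terminates positively. Scale the weights to be integers. Every $f_w$
is then integral, and $H(f_w)\leq n^d(nq_1)^{d|w|}H(f)$. Put $\ell_0=\lceil\ell(f)\rceil$. We can compute an integer
$\kappa_2$ from the weights such that $\Lambda=(2d)^{\kappa_2}$ satisfies
\begin{equation}
(2d)^{\kappa_1}\ell(f_w)\leq(\Lambda-1)(\ell_0+|w|)\quad\text{for all }w.
\end{equation}
Let $t_i=(\Lambda^i-1)\ell_0$, so that $t_{i+1}-t_i=(\Lambda-1)(\ell_0+t_i)$. Put $e=(n+2)^n$, and let $w$ be any word
of length $t_e$. We show that $f_w$ is trivially positive.

Divide $w$ into $e$ \emph{periods}, the $i$-th of which consists of the letters in positions $t_{i-1}+1,\ldots,t_i$. To
any run of consecutive periods attach the set of cuts kept by all its letters. Start with the whole word and divide it
into $n+2$ runs with equally many periods. If one of them has a strictly larger set of cuts, pass to that run and repeat.
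There are only $n-1$ cuts, so we pass to a shorter run at most $n-1$ times, and the division is always possible. We arrive
at a factorization
$$w=w'\,u\,w_1\cdots w_n\,v\,w'',$$
where $u,w_1,\ldots,w_n,v$ are nonempty runs of periods, all with the same set $D$ of kept cuts.

KSDS terminates positively on $g=f_{w'}$. By (8), the first period of $u$ already has length at least
$(2d)^{\kappa_1}\ell(g)$. By Lemma 3.6(1), the leading components of $g_u$ for $D$ are positive at positive points. By
Lemmas 3.4 and 3.1, the leading components of $g'=g_{uw_1\cdots w_n}$ are positive on $\Delta_D$. By (8) again,
$|v|\geq(2d)^{\kappa_1}\ell(g')$. So $g'_v$ is trivially positive by Lemma 3.6(2), and hence so is $f_w$.

Since $t_e\leq(2d)^{e\kappa_2+1}\ell(f)$, case 1 holds for a suitable $\kappa$. To decide positive termination for a
rational form, clear denominators and run KSDS for the stated number of rounds.
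\end{proof}

For most steep weights the answer can be read off after a single round.

\head{Theorem 3.} Let $f$ be a rational form.
\begin{enumerate}
\item If the $n!$ forms $f(P_\sigma A_nX)$ are all regular, then KSDS terminates positively on $f$ for all steep weights.
\item Otherwise KSDS does not terminate positively on $f$ for any weights whose ratios are algebraically independent over
$\mathbb Q$. Moreover, it does so for at most finitely many of the geometric weights $q_j=Q^{1-j}$ with rational $Q>1$.
\end{enumerate}
Thus, for steep weights outside a set of measure zero, the condition in part 1 is necessary and sufficient.

\begin{proof}
1. By Lemma 3.2, $f_w$ is regular for every nonempty word $w$. Suppose that KSDS does not terminate positively. By K\"onig's
lemma there is an infinite word none of whose prefixes makes $f$ trivially positive. Let $D$ be the set of cuts that it
breaks only finitely often. Choose a nonempty prefix $u$ after which all letters keep $D$. The letters following $u$ begin
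with words $w_1,\ldots,w_n$ as in Lemma 3.4. Since $f_u$ is regular, the leading components of $f_{uw_1\cdots w_n}$ are
positive on the compact set $\Delta_D$. By Lemma 3.5, some longer prefix gives a trivially positive form, a contradiction.

2. Some leading component $h_0$ of some $f(P_\sigma A_nX)$ fails to be positive at a positive point. For any weights,
$h(X)=h_0(q_1x_1,\ldots,q_nx_n)$ is a leading component of $f_\sigma$. Positive termination is unaffected by permuting the
variables, so Lemma 3.3 applies to $h$ even if its blocks are not consecutive. If $h_0\notin{\rm PSD}$, that lemma excludes
positive termination for all weights.

Otherwise $h_0$ has a positive zero, and hence critical vectors in some block $I_a$. They form a nonempty semialgebraic set
defined over $\mathbb Q$, which contains a point $y$ with algebraic coordinates. Fix $y$ independently of the weights. Then
$x=(y_i/q_i)_{i\in I_a}$ is critical for $h$.

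Suppose that the weights are valued and that KSDS terminates positively. By Lemmas 3.3 and 2.3, there are $i<j$ in $I_a$ such
that $x_i/x_j\in\mathbb F$ and $x_i/x_j\equiv1$ for every valuation $\nu$ as in Definition 2.3. Hence
$$y_i/y_j\in\mathbb F,\qquad\nu(y_i/y_j)=\nu(r_i\cdots r_{j-1})>0.$$
If the ratios are algebraically independent, this is impossible. Indeed, a nonzero algebraic number in $\mathbb F$ is then a
constant rational function, and has order zero at the origin. If all the ratios equal a rational $Q>1$, it shows that
$y_i/y_j$ is rational and that its numerator is divisible by the numerator of $Q$. This leaves finitely many values of $Q$.
\end{proof}

For example, take $q_j=Q^{1-j}$ with rational $Q>1$, and consider
$$f=x_1^2(x_2-3x_3)^2+x_2^4+x_3^4.$$
This form satisfies the necessary condition of [4], and in $\R^3_+$ it vanishes only on the ray through $e_1$. For the blocks
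$\{1\},\{2,3\}$ its leading component is $x_1^2(x_2-3x_3)^2$, with the critical vector $(3,1)$. Positive termination requires
$(3,1)$ to be a vertex. Its image under $T$ is proportional to $(2/Q,1)$, so Lemma 2.3 forces $Q=2$. For $Q=2$ we have
$s_2(3,1)=1$. Then $x_2-3x_3$ does not change sign on any cone $B_w\R^3_+$ with $|w|=2$ that contains $e_1$, and for these
words $f_w$ is trivially positive. For the other words of length two, $f_w\in{\rm PD}$ and Theorem 3 applies. So KSDS proves
$f\geq0$ exactly when $Q=2$, and the exceptions in Theorem 3(2) do occur.

The order $\log H$ in Theorem 2 cannot be lowered when $n\geq2$. The form $f=(x_1-Nx_2)^2+x_2^2+\cdots+x_n^2$ is in PD, so KSDS
terminates positively on it. But the coefficient of $x_1x_2$ in $f(K_n^mX)$ has the sign of $1+r_1+\cdots+r_1^{m-1}-N$.

Finally, Theorem 3(1) fails for $G_5$, which is not steep. For the transposition $\sigma=(35)$, the substitution $P_\sigma G_5$
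acts on $(x_2,\ldots,x_5)$ by
$$M=\begin{pmatrix}1/2&1/3&1/4&1/5\\0&0&0&1/5\\0&0&1/4&1/5\\0&1/3&1/4&1/5\end{pmatrix}.$$
The lower right $3\times3$ block $M'$ is irreducible, and $(2,3,3)M'=(1,3/2,8/5)$. So its Perron root exceeds $1/2$, and $M$ has
a positive eigenvector $v$ besides the eigenvector $u=(1,0,0,0)^T$. Choose a rational quadratic form $f(x_2,\ldots,x_5)$,
positive definite on $\R^4$, whose bilinear form is negative at $(u,v)$. Regard $f$ as a form in five variables. Each
$f(P_\tau A_5X)$ is either in PD or is a positive definite form in $x_2,\ldots,x_5$, and is therefore regular. So all steep
weights prove $f\geq0$. On the other hand, the bilinear form of $f\circ M^m$ is negative at $(u,v)$ for every $m$. So
$f\circ M^m$ always has a negative coefficient, and NEWTSDS never stops on $f$.

\section{Conclusion}

For admissible weights, the outcome of KSDS is settled after a number of rounds that is polynomial in the degree and linear in
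the bit size of the coefficients. The following questions are not answered here.
\begin{enumerate}
\item Is positive termination decidable for $A_n$ and $G_n$ in every number of variables? For $G_4$, the window
$(\frac12,\frac13,\frac14)$ leads to the map that sorts a triple as $a\geq b\geq c$ and sends it to
$(2(a-b),3(b-c),4c)$. We do not know how to decide whether an integer triple is a vertex for this map.
\item Does Theorem 2 hold for all steep weights with rational ratios? The hypothesis on the numerators enters only through
Lemma 2.3.
\item For fixed admissible weights, Theorem 2 shows that failure of positive termination is witnessed by a single word, which
can be checked in time polynomial in $d$ and $\log H$. Can positive termination be decided in polynomial time? Our exponent
$\kappa$ is very large, and its true growth in $n$ would also be of interest.
\end{enumerate}

\bigskip\noindent{\bf References}
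\medskip

\footnotesize

\REF{[1]} L. Yang, Solving harder problems with lesser mathematics. Proceedings of the 10th Asian Technology Conference in
Mathematics, ATCM Inc., 2005, 37--46.

\REF{[2]} L. Yang, Y. Yao, Difference substitution matrices and decision on nonnegativity of polynomials (in Chinese). Journal
of Systems Science and Mathematical Sciences, 2009, 29(9), 1169--1177.

\REF{[3]} Y. Yao, Successive difference substitution based on column stochastic matrix and mechanical decision for positive
semi-definite forms. arXiv:0904.4030.

\REF{[4]} J. Xu, Y. Yao, The majorization order on monomials and termination of the successive difference substitutions. arXiv
preprint, September 2011.

\REF{[5]} X. Hou, S. Xu, J. Shao, The weighted difference substitutions and nonnegativity decision of forms. arXiv:0912.4438.

\REF{[6]} X. Hou, J. Shao, Completeness of the WDS method in checking positivity of integral forms. arXiv:0912.1649.

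\REF{[7]} C. Sloth, Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis.
arXiv:1710.05735.

\REF{[8]} D. Handelman, Deciding eventual positivity of polynomials. Ergodic Theory and Dynamical Systems, 1986, 6, 57--79.

\REF{[9]} M. Castle, V. Powers, B. Reznick, P\'olya's theorem with zeros. Journal of Symbolic Computation, 2011, 46(9),
1039--1048.

\REF{[10]} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry (2nd ed.). Berlin: Springer, 2006.

\end{document}
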